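# Geometric ergodicity and the consistency of quasi-Monte Carlo Metropolis algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite state space, a regular Metropolis–Hastings sampler that is consistent with independent inputs stays consistent with completely uniformly distributed (CUD) inputs. We show that on infinite spaces this conclusion requires geometric ergodicity, for every ergodic sampler whose compact sets are small. If such a sampler is reversible and regular but not geometrically ergodic, then any CUD sequence can be reordered locally to make it inconsistent, with a negligible change in the discrepancy of its nonoverlapping tuples. For random walk Metropolis on $\mathbb R^s$, geometric ergodicity is also sufficient. Here we assume that the log target density is continuous and definable in an o-minimal structure, that the increments have a logarithmic moment and a bounded symmetric density bounded below near zero, and that the logarithms of the acceptance variables have the correct average. No coupling or contraction is assumed.

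completely uniformly distributed | geometric ergodicity | Markov chain Monte Carlo | o-minimal structure | quasi-Monte Carlo

A Markov chain Monte Carlo (MCMC) program turns a stream of uniform numbers into a sequence of states. Owen and Tribble (1) proposed a quasi-Monte Carlo (QMC) version in which the stream is completely uniformly distributed (CUD), and they reported large variance reductions. Their main theorem says that the exchange is safe on a finite state space. Most applications, including both of their examples, have infinite state spaces. It is natural to ask which samplers tolerate the exchange there.

This work shows that the answer is governed by geometric ergodicity. Under mild conditions, a sampler without that property is inconsistent for some CUD sequence. For regular reversible samplers the bad sequence can have nearly optimal discrepancy of nonoverlapping tuples in every fixed dimension. Random walk Metropolis for a Student $t$ target is an example. Conversely, geometric ergodicity suffices for random walk Metropolis when the target is given by a formula of the usual kind, subject to mild conditions on the increments and acceptance variables. For these samplers we obtain a necessary and sufficient condition.

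*Background* fixes notation, and *A Criterion for QMC Metropolis* states the equivalence. *Inconsistency* and *Consistency* prove its two halves. *Gibbs Sampler* proves necessity without reversibility. *Illustration* gives examples, and *Conclusions* lists what remains open. First we review earlier work.

The finite theory is due to Chentsov (2) and to Owen and Tribble (1), and ref. 3 extends it to triangular arrays. The closest result on continuous spaces is that of Chen, Dick, and Owen (4). They prove consistency when there is a set of inputs that sends all states to the same point, or when the update is Lipschitz and contracts on average. Refs. 5 and 6 also rely on coupling or contraction. Random walk Metropolis has neither property. Refs. 7 and 8 show that a uniformly ergodic or variance bounding chain has some good driving sequence, which may depend on the chain. Rates for the different method of array-RQMC appear in ref. 9, and ref. 10 is a recent survey. We know of no earlier result that makes a mixing rate necessary for CUD consistency.

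Criteria for geometric ergodicity of Metropolis algorithms are given in refs. 11–13. Our equivalence has analogues in perfect simulation, where coupling from the past corresponds to uniform ergodicity (14) and its dominated form to geometric ergodicity (15). We use the window argument of refs. 1 and 2 to pass from random to CUD inputs. The principle that a rule of zero entropy cannot anticipate a normal sequence goes back to Weiss and Kamae (16). Our drift estimate is in the spirit of the Carne–Varopoulos bound (17).

## Background

**Samplers.** The state space $\Omega$ is a locally compact separable metric space, such as $\mathbb R^s$ or a countable discrete set. Each step consumes a vector $\mathbf u_i=(u_{d(i-1)+1},\dots,u_{di})\in(0,1)^d$, and $x_i=\varphi(x_{i-1},\mathbf u_i)$ for a Borel map $\varphi$. Independent uniform inputs give a Markov kernel $P$ with stationary distribution $\pi$. Probabilities $\Pr_x$ refer to such inputs and $x_0=x$. A run is *consistent* if $n^{-1}\sum_{i=1}^nf(x_i)\to\int f\,d\pi$ for every bounded continuous $f$.

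*Definition 1 (Ergodic):* The sampler is ergodic if $P^n(x,\cdot)\to\pi$ in total variation for every $x$, and every compact set $C$ is small. The latter means that $P^j(x,\cdot)\ge\alpha\lambda$ for all $x\in C$, for some $j\ge1$, $\alpha>0$ and probability measure $\lambda$.

Because $\lambda P^n\to\pi$, there are then $\varepsilon_n\to0$ with

$$P^n(x,E)\ge\alpha\,(\pi(E)-\varepsilon_n)\qquad\text{for all }x\in C\text{ and all Borel }E.\tag{1}$$

The sampler is *geometrically ergodic* if the total variation distance is at most $c(x)\rho^n$, with $\rho<1$ and $c$ finite $\pi$-almost everywhere. For a reversible ergodic sampler this is equivalent to $P$ having norm below one on the mean zero functions in $L^2(\pi)$ (18, 19).

*Definition 2 (Regular):* The sampler is regular if (a) for each $x$, $\varphi$ is jointly continuous at $(x,\mathbf u)$ for almost every $\mathbf u$, and (b) for each compact $C$ and $\varepsilon>0$ there is a Jordan measurable $B$ of volume above $1-\varepsilon$ such that $\varphi(C\times B)$ has compact closure.

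On a finite space this amounts to the Jordan measurability of transition sets used in ref. 1.

**CUD Inputs.** A sequence is CUD if, for every $l$, the star discrepancy $D_n^*$ of its first $n$ overlapping $l$-tuples tends to zero. Using nonoverlapping tuples gives the same notion (2, 3). A triangular array, whose row $n$ holds the inputs for a run of $n$ steps from $x_0$, is CUD if the discrepancies of the overlapping tuples of its rows tend to zero. We suppress the row index.

For a CUD array, the windows $(\mathbf u_{i+1},\dots,\mathbf u_{i+l})$ are asymptotically uniform on $(0,1)^{dl}$. To see this, fix a box, and consider long strings in which its frequency is wrong by more than $\varepsilon$ along some residue class of starting positions modulo $d$. These strings form a Jordan measurable set of small volume. Averaging over all substrings of that length gives the claim.

**Tame Functions.** An o-minimal structure on the real field is a collection of subsets of the spaces $\mathbb R^l$. It contains the semialgebraic sets and is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. We fix one such structure. Its sets are called *tame*, as are functions with tame graphs.

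One structure contains $\exp$, $\log$, the normal distribution function and the gamma function on $(0,\infty)$ (20, 21). Everything built from these by finitely many arithmetic operations, compositions and maxima is then tame. This includes the usual posterior densities of generalized linear, hierarchical and finite mixture models.

A tame family is the family of sections $G_x=\{w:(x,w)\in G\}$ of a tame set $G$. We use three facts from ref. 22, chapters 3–5.

- **T1.** The sets in a tame family have a uniformly bounded number of connected components.
- **T2.** The boundary of a tame set is tame and has empty interior. A tame set with empty interior is Lebesgue null, and only finitely many of its slices perpendicular to a coordinate axis have relative interior.
- **T3.** A tame family has finite Vapnik–Chervonenkis dimension, so it cuts out only polynomially many subsets of a finite set.

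## A Criterion for QMC Metropolis

The CUD property ignores changes to a sparse set of inputs, yet one tiny acceptance variable can force the acceptance of an absurd proposal. We exclude this by one further condition. Put $\xi_i=\log(1/u_{di})$.

*Definition 3 (Admissible):* A sequence or array in $(0,1)$ is admissible if it is CUD and $n^{-1}\sum_{i=1}^n\xi_i\to1$. A random array is weakly admissible if these limits hold in probability. A sequence has *low discrepancy* if its nonoverlapping $l$-tuples have $D_n^*=O(n^{-1+\varepsilon})$ for every $l$ and every $\varepsilon>0$.

**Lemma 1.** *Admissible sequences of low discrepancy exist.*

*Proof:* In positions $N_j+1,\dots,N_{j+1}$ write out successive points of the Halton sequence in dimension $j!$, beginning with index 1. Here $N_1=0$ and $j!$ divides $N_j$. If $l$ divides $j!$, the nonoverlapping $l$-tuples of this stage interlace $j!/l$ Halton sequences. The first $t$ of them therefore satisfy $tD_t^*\le c_j\log^l(t+2)$, for a constant $c_j$ (23).

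For $j\ge2$, take $N_j$ larger than $\exp(c_1+\dots+c_j)$ and than every base used in stage $j$. Summing over stages gives $D_n^*=O(n^{-1}\log^{l+1}n)$ for each $l$. Also $u_i\ge1/(2i^2)$. Koksma's inequality, applied to $\min\{\log(1/u),\log(2d^2n^2)\}$, gives $n^{-1}\sum_{i\le n}\xi_i\to1$. □

Now let $\Omega=\mathbb R^s$, and let $\pi$ have density $p=e^{-U}$. Random walk Metropolis forms an increment $z_i=\psi(u_{d(i-1)+1},\dots,u_{di-1})$ and sets

$$x_i=\begin{cases}x_{i-1}+z_i,& U(x_{i-1}+z_i)-U(x_{i-1})\le\xi_i,\\ x_{i-1},&\text{otherwise.}\end{cases}\tag{2}$$

**Theorem 1.** *Let $U:\mathbb R^s\to\mathbb R$ be continuous and tame, and let $\psi$ be Borel and continuous almost everywhere. Suppose that for uniform inputs the increment $z$ has a bounded symmetric density $q$ that is bounded away from zero near the origin, and that $E\log(1+|z|)<\infty$. For any $x_0$, the following statements about the sampler in Eq. 2 are equivalent.*

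*(i) It is geometrically ergodic.*

*(ii) It is consistent for every admissible array, and consistent in probability for every weakly admissible array.*

*(iii) It is consistent for every admissible sequence of low discrepancy.*

This sampler is reversible. It is ergodic by theorem 2.2 of ref. 12 and corollary 2 of ref. 24. It is regular, because equality in Eq. **2** has probability zero and $\psi$ is bounded on finite unions of boxes of volume near one. Clearly (ii) implies (iii). The next two sections prove the other implications.

## Inconsistency

The result of this section applies to general Metropolis–Hastings samplers and does not involve tameness.

**Theorem 2.** *Let the sampler be ergodic, regular and reversible, but not geometrically ergodic. Take any $x_0$, any CUD sequence in $(0,1)$, and any positive nondecreasing $\omega(n)\to\infty$. The vectors $\mathbf u_i$ can be reordered, each moving at most $\omega(i)$ places, so that:*

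*(a) for every $l$, the discrepancy of the first $n$ nonoverlapping $l$-tuples changes by $O(\omega(n)/n)$;*

*(b) the new sequence is CUD, and it is admissible if the old one was;*

*(c) the run driven by the new sequence is inconsistent.*

Applied to the sequence of *Lemma 1* with $\omega(n)=\log(n+2)$, this shows that (iii) implies (i) in *Theorem 1*.

For the proof, fix a compact $C$ whose interior has probability above $0.99$. A consistent run has upper frequency below $0.01$ outside $C$. We first find a trap outside $C$, and then order the inputs so that the chain lingers near it.

**Lemma 2.** *For every even $k$ there is a Borel set $K\subset\Omega\setminus C$ with $\pi(K)>0$ such that*

$$\Pr{}_x(x_2,x_4,\dots,x_k\notin C\text{ and }x_k\in K)\ge1/3\qquad\text{for all }x\in K.$$

*Proof:* Unsubscripted probabilities refer to the stationary chain. The spectrum of $P^2$ on mean zero functions reaches 1. By Cheeger's inequality (25), for each $\delta>0$ there is a set $A$ with

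$$0<\pi(A)\le1/2,\qquad \Pr(x_0\in A,\ x_2\notin A)\le\delta\pi(A).$$

Fix $n$ with $\varepsilon_{2n}\le1/4$ in Eq. **1**. Then

$$\tfrac{\alpha}{4}\,\pi(A\cap C)\le\Pr(x_0\in A,\ x_{2n}\notin A)\le n\delta\pi(A).$$

With $c=4n/\alpha$, the set $F=A\setminus C$ thus has $\pi(F)\ge(1-c\delta)\pi(A)$ and $\Pr(x_0\in F,\ x_2\notin F)\le(1+c)\delta\pi(A)$. Define

$$W(E,E')=\Pr(x_0\in E,\ x_k\in E',\text{ and }x_0,x_2,\dots,x_k\in F).$$

Reversibility makes $W$ symmetric. A union bound gives $W(F,F)>\frac23\pi(F)$ when $\delta$ is small enough.

We now prune $F$, as one does to find a subgraph of large minimum degree. Let $K_0=F$ and

$$K_{j+1}=\{x\in K_j:\ \Pr{}_x(x_2,\dots,x_k\in F,\ x_k\in K_j)\ge1/3\},$$

where again only even times are constrained. By symmetry,

$$W(K_j,K_j)-W(K_{j+1},K_{j+1})\le2W(K_j\setminus K_{j+1},K_j)\le\tfrac23\pi(K_j\setminus K_{j+1}).$$

Hence $K=\bigcap_jK_j$ has $W(K,K)\ge W(F,F)-\frac23\pi(F)>0$. The stated bound follows by letting $j\to\infty$ in the definition of $K_{j+1}$. □

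Call $k$ consecutive input vectors a *block*, and call $M$ consecutive blocks a *pool*.

**Lemma 3.** *For every even $k$ there are an integer $M$ and a Jordan measurable set $\mathcal G\subset(0,1)^{dkM}$ of volume above $0.9$ with the following property. From any starting state, the blocks of any pool in $\mathcal G$ can be ordered so that at least $1/40$ of the resulting $kM$ states lie outside $C$.*

*Proof:* Say that a block, played from a given state, *avoids* $C$ if $x_2,x_4,\dots,x_k\notin C$. Take $K$ from *Lemma 2*.

*Waiting.* By regularity there are compact sets $C=C_0\subset\dots\subset C_k=C'$ and Jordan measurable sets $B_t$ of volume above $1-1/(2k)$ with $\varphi(C_t\times B_t)\subset C_{t+1}$. The set $B_*=B_0\times\dots\times B_{k-1}$ has volume above $1/2$. From any state, a block in $B_*$ either avoids $C$ or ends in $C'$.

*Steering.* By Eq. **1** there are $a\ge1$ and $\beta>0$ with $P^{ka}(x,K)>a\beta$ on $C'$. Let $H_0=K$ and $H_{j+1}=\{x:P^k(x,H_j)>\beta\}$. Induction gives $P^{kj}(x,K)\le j\beta$ for $x\notin H_j$, so $C'\subset H_a$.

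*Plans.* Fix an integer $T\ge\max\{a/\beta,\,4(a+1)\}$. A plan consists of $a$ steering moves followed by $T$ trapping moves. At each move it names a finite union of open boxes, which may depend on earlier moves, and any block in that set may be played. The set must have volume above $\beta$ for a steering move and above $1/4$ for a trapping move. The plan *works* from a state if every trapping block avoids $C$, whatever choices are made.

We claim that each $x\in H_a$ has a neighborhood from all of whose points one plan works, and that this plan names only finitely many sets. We use induction on the number of moves remaining, taking $x\in H_j$ when $j$ steering moves remain. With no moves remaining there is nothing to prove.

Otherwise, call a block suitable for $x$ if it ends in $H_{j-1}$, in the case $j\ge1$, or if it avoids $C$ and ends in $K$, in the case $j=0$. Suitable blocks have volume above $\beta$ or above $1/4$, respectively. By regularity and Fubini's theorem, the $k$-step path is jointly continuous at $(x,b)$ for almost every block $b$. Choose a compact set of suitable continuity points that still exceeds the required volume.

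For each $b$ in this set, the end state has a neighborhood and a plan by induction. By continuity, a neighborhood of $x$ times an open box around $b$ is carried into that neighborhood. For a trapping move we may also ensure that $C$ is avoided, because $C$ is closed. Finitely many of these boxes cover the compact set. Name their union, intersect the corresponding neighborhoods of $x$, and continue with the plan attached to a box containing the block played. This proves the claim.

Finitely many of the neighborhoods cover $C'$. Let $\mathcal B$ be the finite collection consisting of $B_*$ and all sets named by their plans.

*Ordering a pool.* Let $M$ be a large multiple of 10. Let $\mathcal G$ consist of the pools in which each half contains at least $0.4M\,\mathrm{Vol}(B)$ blocks from $B$, for every $B\in\mathcal B$. This set is Jordan measurable, and its volume exceeds $0.9$ for large $M$.

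Choose the first $M/10$ blocks as follows. Whenever no plan is running, start one if the state is in $C'$, and otherwise play a block from $B_*$. Take steering blocks from the first half of the pool and all others from the second half, never using a block twice.

The second half contains more than $M/10$ blocks from each set requested of it. At most $M/(10T)+1$ plans are started, so for large $M$ at most $\beta M/10+a\le0.4\beta M$ steering blocks are requested. Thus a block is always available.

A block that fails to avoid $C$ is a steering block, or a waiting block followed by a new plan, or the last of the $M/10$. The number of these is at most $(a+1)(M/(10T)+1)+1$, which is at most $M/20$ for large $M$. So at least $M/20$ blocks avoid $C$, and each supplies $k/2$ states outside $C$. Play the remaining blocks in any order. □

*Proof of Theorem 2:* We may assume $\omega(n)\le\sqrt n$. Apply *Lemma 3* with $k_j=(j+1)!$ to get $M_j$ and $\mathcal G_j$. Stage $j$ consists of steps $n_j+1,\dots,n_{j+1}$, cut into pools of $k_jM_j$ steps. Choose the $n_j$ successively, so that:

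- $k_jM_j$ divides both $n_j$ and $n_{j+1}$;
- $\omega(n)\ge dk_jM_j$ whenever $n\ge n_j/j$;
- the stage $j$ pools that lie in $\mathcal G_j$ cover at least 80% of the first $n_{j+1}$ steps.

The last requirement holds for large $n_{j+1}$ because the sequence is CUD. Proceeding in time order, rearrange each stage $j$ pool that lies in $\mathcal G_j$ as in *Lemma 3*, and leave everything else in place. No $\mathbf u_i$ moves more than $\omega(i)$ places. At time $n_{j+1}$ the frequency outside $C$ is at least $0.8/40=0.02$, which proves (c).

In stages $j\ge l$ each block is a union of nonoverlapping $l$-tuples, and these are only permuted within pools. The first $n$ tuples of the two sequences therefore agree as multisets, apart from a bounded number in early stages and those in one incomplete pool. That pool has at most $\omega(n)$ entries for large $n$. This proves (a), and hence the CUD property.

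Finally, the partial sums of the nonnegative $\xi_i$ are unchanged at the ends of pools, and the ratio of successive ends tends to one. This completes (b). □

## Consistency

Here we prove that (i) implies (ii), under the assumptions of *Theorem 1*. There are two ingredients. The state cannot anticipate the coming inputs, and a spectral gap forces $U$ itself to drift downward over several steps.

Write $v_i=(z_i,\xi_i)\in\mathcal V=\mathbb R^s\times[0,\infty)$. Let $\nu$ be the law of $v_i$ for uniform inputs. It is the product of $q$ and the standard exponential law, so it has a bounded density. Put $Q=\sup q$. For any CUD array, the continuous mapping theorem shows that the empirical law of the windows $(v_{i+1},\dots,v_{i+l})$ tends weakly to $\nu^l$. By T2, the frequency of each tame set of windows tends to its $\nu^l$ measure.

We begin with a standard counting lemma.

**Lemma 4.** *Let $G_x\subset\mathbb R^l$, $x\in\mathbb R^s$, be a tame family. Cut any cube into $N^l$ congruent closed cells, with $N\ge2$. Label a cell "in" if it is contained in $G_x$, "out" if it misses $G_x$, and "mixed" otherwise. There is a constant $c$, depending only on the family, such that each $x$ has at most $cN^{l-1}$ mixed cells and at most $N^c$ labelings occur as $x$ varies.*

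*Proof:* Describe a cell by its corner and side. The cells contained in $G_x$ then form a tame family, as do those missing $G_x$. So T3 bounds the number of labelings.

A mixed cell meets the boundary of $G_x$. It therefore suffices to show that, in a tame family of sets with empty interior, each set $Y$ meets $O(N^{l-1})$ cells. For $l=1$ this is T1. For $l>1$, a cell that meets $Y$ either contains a whole component of $Y$ in its interior or meets $Y$ on a face. By T1 there are $O(1)$ cells of the first kind. By T1 and T2, only $O(1)$ grid hyperplanes cut $Y$ in a set with relative interior, and each touches at most $2N^{l-1}$ cells. Each of the other $O(N)$ grid hyperplanes contributes $O(N^{l-2})$ cells, by induction. □

This yields finite brackets. Let $G\subset\mathbb R^s\times\mathcal V^k$ be tame and let $\eta>0$. Then $\mathbb R^s$ has a finite partition into tame sets $A$, each with tame sets $B_A^\pm$, such that

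$$B_A^-\subset G_x\subset B_A^+\quad(x\in A),\qquad \nu^k(B_A^+\setminus B_A^-)\le\eta.\tag{3}$$

Indeed, take a cube of probability above $1-\eta/2$ and a large $N$, and partition the $x$ by their labelings. Let $B_A^-$ be the union of the "in" cells and $B_A^+$ the complement of the union of the "out" cells.

The next lemma replaces the union bound over finitely many starting states in ref. 1. It does not need geometric ergodicity.

**Lemma 5.** *Let $A\subset\mathbb R^s$ and $B\subset\mathcal V^k$ be tame, and let $\theta>0$. Let $\mathcal T_m$ be the set of $(v_1,\dots,v_{m+k-1})$ such that, for some starting point $x_0\in\mathbb R^s$,*

$$\Bigl|\sum_{t=0}^{m-1}1_A(x_t)\bigl[1_B(v_{t+1},\dots,v_{t+k})-\nu^k(B)\bigr]\Bigr|>\theta m.\tag{4}$$

*Then $\mathcal T_m$ is tame, and $\nu^{m+k-1}(\mathcal T_m)\to0$ as $m\to\infty$.*

*Proof:* Each $x_t$ is a tame function of $(x_0,v_1,\dots,v_t)$, so $\mathcal T_m$ is a projection of a tame set. Now let the $v_t$ be independent with law $\nu$. We will show that, with high probability, one of a small number of nonanticipating rules reproduces the sequence $1_A(x_t)$, whatever $x_0$ may be.

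*Colors.* Choose $\varepsilon\in(0,1/2)$ whose binary entropy $\mathrm{ent}(\varepsilon)$, in natural logarithms, is below $\theta^2/(2k^2)$. Put $\eta=32^{-1/\varepsilon}$. Apply Eq. **3** to the acceptance set $\{(x,z,\xi):U(x+z)-U(x)\le\xi\}$, and refine the partition by $A$ and its complement. Call the parts *colors*. Their number does not depend on $m$. Write $c(x)$ for the color of $x$ and $B_c^\pm$ for the brackets of color $c$.

*Maps.* The logarithmic moment provides $R=R_m\ge1$ with $\log R=o(m)$ such that $\sum_{t\le m}|z_t|\le R$ with probability tending to one. Cut $[-R,R]^s$ into $N^s$ cells, with $N=\lceil mR^s\rceil$. Apply *Lemma 4* to the family $\{w:c(x_0+w)=c\}$ for each color $c$, and call the joint labeling the *map* of $x_0$.

There are $e^{o(m)}$ maps. The mixed cells of a map have total volume $O(R^s/N)=O(1/m)$. At every other point $w$ of the cube, the map determines $c(x_0+w)$.

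*Blind steps.* Let $\sigma_t\in\{0,1\}$ indicate acceptance at step $t$, so that $x_t-x_0=w_t=\sum_{j\le t}\sigma_jz_j$. Call step $t$ *blind* if $w_{t-1}+z_t$ lies in a mixed cell of the map.

Fix a map and a nonrandom string $\sigma\in\{0,1\}^m$, and compute $w_t$ from that string. Given the earlier inputs, step $t$ is blind with probability at most $c'/m$ for a constant $c'$, because $q\le Q$. The probability of at least $r=\lceil m/\sqrt{\log m}\rceil$ blind steps is thus at most $2^m(c'/m)^r$. This bound still tends to zero after multiplication by the number $2^me^{o(m)}$ of strings and maps. So with probability tending to one, every $x_0$ has fewer than $r$ blind steps.

*Records.* A record lists a map, an initial color, a set of fewer than $r$ steps, and a color for each of these steps. There are $e^{o(m)}$ records. The true record of a run lists its map, $c(x_0)$, its blind steps, and the colors of the proposals at those steps.

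Given any record and any $\sigma$, define colors $\hat c_t$ as follows. Begin with the initial color, and keep the current color when $\sigma_t=0$. When $\sigma_t=1$, take the listed color if step $t$ is listed. Otherwise read the color of $w_t$ from the map, using a fixed default if the map does not determine it.

For a fixed record, $\hat c_t$ depends only on $\sigma_1,\dots,\sigma_t$ and $z_1,\dots,z_t$. For the true record and true decisions, $\hat c_t=c(x_t)$ whenever $\sum_{t\le m}|z_t|\le R$.

*Doubtful steps.* Call step $t$ *doubtful* if $v_t\in B_c^+\setminus B_c^-$ for $c=\hat c_{t-1}$. For a fixed record and a fixed $\sigma$, this has conditional probability at most $\eta$ given the earlier inputs. The probability of at least $\varepsilon m$ doubtful steps is then at most $2^m\eta^{\varepsilon m}=16^{-m}$. Take a union bound over the $2^me^{o(m)}$ strings and records. With probability tending to one, every $x_0$ has fewer than $\varepsilon m$ doubtful steps under its true record and decisions.

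*Rules.* A rule is a record together with a set $J\subset\{1,\dots,m\}$ of size at most $\varepsilon m$. It generates decisions and colors recursively, taking $\sigma_t=1$ exactly when $t\in J$ or $v_t\in B^-_{\hat c_{t-1}}$. For a fixed rule, $\hat c_t$ is a function of $v_1,\dots,v_t$. There are at most $\exp\{(\mathrm{ent}(\varepsilon)+o(1))m\}$ rules.

On the events above, every run is reproduced by a rule: take its true record, and let $J$ be its set of accepted doubtful steps.

For a fixed rule, replace $1_A(x_t)$ in Eq. **4** by the indicator that the color $\hat c_t$ is contained in $A$. Within each residue class of $t$ modulo $k$, the summands are martingale differences bounded by one. By Azuma's inequality, Eq. **4** then holds with probability at most $2k\exp\{-\theta^2m/(2k^2)\}$. A union bound over the rules finishes the proof. □

**Lemma 6.** *For every CUD array and every bounded tame $g:\mathbb R^s\times\mathcal V^k\to\mathbb R$,*

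$$\frac1n\sum_{i=0}^{n-k}\Bigl[g(x_i,v_{i+1},\dots,v_{i+k})-\int g(x_i,\cdot)\,d\nu^k\Bigr]\to0.\tag{5}$$

*Proof:* First let $g=1_{A\times B}$. Up to an error $O((m+k)/n)$, the left side is the average over $i$ of the means of $m$ consecutive summands starting at $i$. Each such mean is at most one in absolute value. It is at most $\theta$ unless $(v_{i+1},\dots,v_{i+m+k-1})\in\mathcal T_m$. The upper limit of the absolute value in Eq. **5** is therefore at most $\theta+\nu^{m+k-1}(\mathcal T_m)$. Let $m\to\infty$ and then $\theta\to0$.

The brackets in Eq. **3** extend the result to indicators of arbitrary tame sets. A bounded tame function is a uniform limit of linear combinations of such indicators. □

*Lemma 6* applies only to tame functions, and the drift function supplied by general Markov chain theory need not be tame. We show that $U$ can serve instead.

**Lemma 7.** *If the sampler is geometrically ergodic, then $U(x)\to\infty$ as $|x|\to\infty$, and for some $\gamma>0$,*

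$$\lim_{k\to\infty}\ \limsup_{U(x)\to\infty}\ \Pr{}_x\bigl(U(x_k)>U(x)-\gamma k\bigr)=0.\tag{6}$$

*Proof:* Let $\rho\in(0,1)$ bound the norm of $P$ on mean zero functions, and let $r(x)$ be the rejection probability at $x$. For any Borel set $E$,

$$\int_Er\,d\pi\le\langle1_E,P1_E\rangle\le\pi(E)^2+\rho\,\pi(E).$$

Taking $E$ of small measure gives $r\le\rho$ almost everywhere. Since $r$ is continuous and $p>0$, this holds everywhere. It follows that

$$(1-\rho)\,p(x)\le\int q(z)\,p(x+z)\,dz.$$

The right side vanishes at infinity, because $p$ and $q$ are integrable and $q$ is bounded. This proves the first claim.

The accepted moves from $x$ have density $h_x(y)=q(y-x)\min\{1/p(x),1/p(y)\}$ with respect to $\pi$. We have $\int h_x\,d\pi=1-r(x)$ and $h_x\le Q/p(x)$, so $\|h_x\|_2^2\le Q/p(x)$. Splitting at the first acceptance gives

$$\begin{aligned}P^k(x,E)&\le r(x)^k+\sum_{j=1}^kr(x)^{j-1}\langle h_x,P^{k-j}1_E\rangle\\&\le\rho^k+\pi(E)+k\rho^{k-1}\bigl(Q\,\pi(E)/p(x)\bigr)^{1/2}.\end{aligned}\tag{7}$$

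Choose $\gamma>0$ with $\rho e^\gamma<1$, and take

$$E=\{y:\ |y-x|\le ke^{\gamma k/s},\ U(y)>U(x)-\gamma k\}.$$

Then $\pi(E)\le(2k)^se^{2\gamma k}p(x)$. For fixed $k$, the middle term of Eq. **7** tends to zero as $U(x)\to\infty$. The other two terms tend to zero as $k\to\infty$, uniformly in $x$. Finally,

$$\Pr{}_x(|x_k-x|>ke^{\gamma k/s})\le k\Pr(|z|>e^{\gamma k/s})\to0$$

by the logarithmic moment. □

*Proof that (i) implies (ii):* Take an admissible array. We first show that the empirical laws of the states are tight.

Put $S=\xi_1+\dots+\xi_k$. Define the tame function $\Delta(x_0,v_1,\dots,v_k)$ to be $-\gamma k$ if $U(x_k)\le U(x_0)-\gamma k$, and $S$ otherwise. By Eq. **2**, we always have $U(x_k)-U(x_0)\le\Delta$.

If the second case has probability $\delta$ under independent inputs, the Cauchy–Schwarz inequality gives

$$E\Delta\le-\gamma k(1-\delta)+\sqrt{\delta k(k+1)}.$$

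By *Lemma 7* we can therefore fix $k$ and $L_0\ge1$ so that $\int\Delta(x,\cdot)\,d\nu^k\le-1$ whenever $U(x)\ge L_0$.

Write $\Delta_i$ and $S_i$ for the values on the window of the array that starts at $x_i$. Admissibility implies that $n^{-1}\sum_i(\xi_i-b)_+\to e^{-b}$ for each $b>0$. Hence $\max_i\xi_i=o(n)$. Moreover $S\,1_{S>2kb}\le2\sum_{j\le k}(\xi_j-b)_+$, so

$$\chi(b):=\limsup_{n\to\infty}\frac1n\sum_iS_i1_{S_i>b}\to0\qquad\text{as }b\to\infty.$$

Take $b\ge\gamma k$ and $L\ge L_0$. Let $F$ vanish on $(-\infty,L]$, with derivative $F'$ rising linearly from 0 to 1 on $[L,2L]$ and equal to 1 thereafter. Then $F$ is nonnegative and nondecreasing, and

$$\begin{aligned}F(U(x_{i+k}))-F(U(x_i))&\le F'(U(x_i))\,\Delta_i+|\Delta_i|\min\{1,|\Delta_i|/L\}\\&\le F'(U(x_i))\min\{\Delta_i,b\}+b^2/L+2S_i1_{S_i>b}.\end{aligned}$$

Sum over $0\le i\le n-k$. The left side telescopes and is at least $-\sum_{i<k}F(U(x_i))=-o(n)$. The function $g=F'(U(x))\min\{\Delta,b\}$ is bounded and tame, and $\int g(x,\cdot)\,d\nu^k\le-1_{U(x)\ge2L}$. *Lemma 6* now yields

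$$\limsup_{n\to\infty}\frac1n\#\{i\le n:U(x_i)\ge2L\}\le b^2/L+2\chi(b).$$

The right side can be made arbitrarily small by choosing first $b$ and then $L$. The sublevel sets of $U$ are compact by *Lemma 7*, so tightness follows.

Let $\mu$ be a weak limit of the empirical laws along a subsequence. By *Lemma 6* applied to products of boxes, the empirical law of $(x_i,v_{i+1})$ tends to $\mu\otimes\nu$ along that subsequence. The update in Eq. **2** is continuous off the set where $\xi=U(x+z)-U(x)$, and this set is $\mu\otimes\nu$-null. The empirical law of $x_{i+1}$ thus tends to $\mu P$. It also tends to $\mu$. Therefore $\mu=\mu P^n$ for all $n$, and ergodicity gives $\mu=\pi$. This proves consistency.

For a weakly admissible array, every subsequence of rows has a further subsequence that is almost surely admissible, because only countably many limits are involved. The deterministic result then gives convergence in probability. □

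## Gibbs Sampler

The random scan Gibbs sampler is reversible, so *Theorem 2* applies to it when it is ergodic and regular. A deterministic scan, with one sweep counted as a step, is generally not reversible. Geometric ergodicity is still necessary, although we no longer control the rate at which the discrepancy decays.

**Theorem 3.** *Let the sampler be ergodic, but not necessarily reversible or regular. If it is not geometrically ergodic, then for every $x_0$ it is inconsistent for some admissible sequence.*

*Proof:* Take $C$ as in *Inconsistency*. Combining Eq. **1** for $E=C$ with the smallness of $C$ gives $l\ge1$, $\beta\in(0,1)$ and a probability measure $\lambda$ such that $P^j(y,\cdot)\ge\beta\lambda$ for all $y\in C$ and all $j\ge l$.

*Long excursions are not exponentially rare.* Cut time into rounds of $2l$ steps. Call a round a *trial* if one of its first $l$ states, counting its initial state, lies in $C$. Apply the usual splitting construction (26) to the transition from the first such state to the end of the round. Given the past up to that state, the trial then succeeds with probability $\beta$, and on success the round ends in a state with law $\lambda$. Let $\tau$ be the index of the first successful round.

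Suppose that $E_\lambda\kappa^\tau<\infty$ for some $\kappa>1$, and put $V(x)=E_x\kappa^\tau$. Conditioning on the first round gives

$$P^{2l}V\le V/\kappa+\textstyle\int V\,d\lambda.$$

Each sublevel set of $V$ is petite for $P^{2l}$. Indeed, $\sum_{j\le n}P^{2lj}(x,\cdot)\ge\Pr_x(\tau\le n)\,\lambda$, and on such a set $\Pr_x(\tau\le n)\ge1/2$ for one large $n$. Theorem 15.0.1 of ref. 26 then makes $P^{2l}$, and hence $P$, geometrically ergodic. This is a contradiction.

So $\Pr_\lambda(\tau>n)=e^{-o(n)}$ along an infinite set of $n$. The probability that the first $n$ rounds contain at least $n/2$ trials and no success is at most $(1-\beta)^{n/2}$. Rounds that are not trials each supply $l$ states outside $C$. Thus, along an infinite set of $t=2ln$,

$$\Pr{}_\lambda(\text{at least }t/4\text{ of }x_0,\dots,x_{t-1}\text{ lie outside }C)=e^{-o(t)}.\tag{8}$$

*Typical inputs can produce them.* Enumerate as $g_1,g_2,\dots$ the function $\log(1/u_d)$ and the indicators of rational boxes in the spaces $(0,1)^{dm}$, $m\ge1$. Call a finite list of input vectors $j$-typical if the averages of $g_1,\dots,g_j$ over its windows are within $1/j$ of their integrals. By Chernoff's bound, the probability that $i$ independent vectors are not $j$-typical decays exponentially in $i$. Choose $t_j$ so that, with probability at least $0.9$, all prefixes of length at least $t_j$ are $j$-typical.

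Start from any state, and take a large $t$ for which Eq. **8** applies. With probability at least $0.8$, the prefixes with lengths in $[t_j,t-l]$ are $j$-typical and $x_{t-l}\in C$. Given this event, the law of $x_t$ dominates $\beta\lambda$. So with probability $e^{-o(t)}$, the event occurs and a quarter of $x_t,\dots,x_{2t-1}$ lie outside $C$.

The probability of an atypical prefix with length in $(t-l,2t]$ is exponentially small. Hence, from any state, there are arbitrarily long lists that put at least $1/8$ of their states outside $C$ and whose prefixes of length at least $t_j$ are all $j$-typical.

Concatenate such lists for $j=1,2,\dots$, each starting from the state at which the previous one ended. Make list $j$ longer than $jt_{j+1}$ and than $j$ times the total length of the earlier lists. Each $g_m$ is nonnegative, so an initial part of list $j+1$ shorter than $t_{j+1}$ contributes $O(t_{j+1})$ to its sum, which is negligible. The resulting sequence is therefore admissible. Its upper frequency outside $C$ is at least $1/8$. □

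## Illustration

**Gaussian Increments.** Let $p(x)\propto\exp(-|x|^a)$ on $\mathbb R$, with $a>0$ and Gaussian increments generated by inversion. This sampler is geometrically ergodic exactly when $a\ge1$ (11). It is therefore consistent for all admissible inputs exactly when $a\ge1$. For $a<1$, and for every Student $t$ target, it fails for some admissible sequence of low discrepancy.

The case $a=2$ is, up to scale, the random walk example of ref. 1. That example uses a full congruential period with a Cranley–Patterson rotation. Such arrays are weakly CUD for suitably chosen multipliers (ref. 3, section 4). For modulus $N$, their acceptance variables are the numbers $(j+\theta)/N$, $0\le j<N$, with $\theta$ uniform on $(0,1)$. The mean of their negative logarithms tends to one in probability, so *Theorem 1* proves that this algorithm is consistent in probability.

**Other Failures.** Light tails are not enough. For $p(x,y)\propto\exp(-x^2-x^2y^2-y^2)$, an example from ref. 12, the rejection probability at $(x,0)$ tends to one as $x\to\infty$. Random walk Metropolis is then not geometrically ergodic, and statement (iii) fails.

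Next consider the independence sampler with positive continuous target and proposal densities and an almost everywhere continuous generator. It is not geometrically ergodic when the ratio of target to proposal is unbounded (11). By *Theorem 2*, the bounded ratio assumed in lemma 1 of ref. 4 is necessary for consistency with all CUD sequences.

**The Condition on Acceptance Variables.** Take Gaussian increments on $\mathbb R$, any positive target and any CUD sequence. Alter the inputs only at steps $2^j$. At each such step, force the acceptance of a proposal whose absolute value exceeds $j$ plus the total length of the increments before step $2^{j+1}$. The sequence is still CUD, but $|x_i|\to\infty$. So the condition on the $\xi_i$ cannot simply be dropped from *Theorem 1*.

**Tameness.** Tameness cannot be replaced by smoothness. Let $q(z)=(1-|z|)_+$, and draw independent inputs, which are almost surely admissible. Define a walk from 0 that accepts $z_i$ exactly when $\xi_i>2$, or when $\xi_i>1$ and $z_i>0$. Its steps are independent with positive mean, so it tends to $+\infty$.

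Almost surely its proposals are distinct and nonzero, and finitely many lie in each bounded set. We can thus choose a smooth $b:\mathbb R\to[0,3]$ that equals 0 at the origin and at the accepted proposals, and equals 3 at the rejected ones. For $p(x)\propto\exp\{-\sqrt{1+x^2}-b(x)\}$, Eq. **2** reproduces this walk. The change in $U$ is below 1 at each accepted proposal and above 2 at each rejected one. The run is inconsistent.

Nevertheless this sampler is geometrically ergodic. The sampler for $p\propto e^{-|x|}$ is so, by the drift function $e^{|x|/2}$. A bounded change in $U$ alters the Dirichlet form and the variance by bounded factors, so a gap at the top of the spectrum remains. There is no negative spectrum, because $q(x-y)$ and $\min\{p(x),p(y)\}$ are positive semidefinite kernels.

## Conclusions

For ergodic samplers in the sense of *Definition 1*, consistency for all CUD inputs forces geometric ergodicity. For regular reversible samplers this remains true when the inputs must also be admissible and of low discrepancy. For the tame random walk Metropolis samplers of *Theorem 1*, geometric ergodicity is exactly the condition for consistency with all admissible inputs. Existing proofs of geometric ergodicity for those samplers therefore also justify their QMC versions.

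The results have limits. They concern bounded test functions and give no convergence rate. The bad sequences are built from the sampler, so they do not show that a particular congruential or shift register generator fails on a heavy-tailed target. They do show that a proof of its success must use more than the rates at which its nonoverlapping tuples equidistribute in each fixed dimension. We have not proved sufficiency for proposals with state-dependent increments or for coordinatewise updates.
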